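# Coherent Information of Decohered Toric Codes beyond the Step Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent information of the toric code under Pauli errors has an exact expression in terms of disordered partition functions, and it is expected to become a step function in the thermodynamic limit. The expression extends to qudit toric codes and to Calderbank–Shor–Steane (CSS) codes. We evaluate it, with rigorous error bounds, in one regime of each extension. For the $\mathbb Z_N$ toric code on a square torus, with discrete Gaussian errors of widths $1\ll\sigma_{x,z}\ll N$, it equals $2\log[N/(2\pi e\sigma_x\sigma_z)]$ up to exponentially small terms, uniformly in the system size. For qubits, we construct a constant-depth circuit with ancillas that turns the toric code on a torus of suitable fixed aspect ratio into another local CSS code. Under independent, identically distributed single-qubit errors, its coherent information follows an explicit continuous curve over a range of error rates, to an accuracy prescribed in advance. Step-function behavior is therefore not a general property of two-dimensional topological qubit codes.

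---

*Introduction.*— A quantum memory is useful only while its contents can be retrieved, and coherent information measures how much is retrievable [1]. For the toric code, Dennis et al. [2] related optimal decoding to the random bond Ising model on the Nishimori line. Replica calculations later located transitions in decoder-independent quantities [3,4].

Lee [5] removed the replica approximation and obtained the coherent information exactly at every finite size. He then argued that each error type contributes a step function in the thermodynamic limit. That argument uses a numerically supported premise: away from one critical point, the free energy of a typical domain wall either diverges or vanishes. The finite-size formula extends to CSS codes and to qudits [5,6], and one may ask whether the step function does too. For classical binary linear codes of growing distance, optimal decoding always has a sharp threshold [7].

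For $\mathbb Z_N$ toric codes with $N>4$, Vijay and Lee [8] found an intermediate phase with fractional coherent information, using numerics and a spin-wave ansatz (see also [9]). For $N=2$ they found a single transition. Critical phases with partial memory have been reported for qubit surface codes under other kinds of noise [10,11]. The closest published rigorous results we know are the delocalization theorems for integer-valued Gaussian fields [12,13], which bound fluctuations but do not determine a logical entropy.

In this work, we evaluate the formula of [5] at arbitrarily large sizes, without an assumption about the phases of the disordered model. Theorem 1 gives a closed form for qudits under Gaussian errors of intermediate width, with exponentially small corrections. Theorem 2, our main result, concerns qubits under exactly the channel of [5]. It shows that a constant-depth change of the encoding can replace the step by a gradual decrease, which we compute to any prescribed accuracy. We do not decide whether the unmodified qubit toric code has a single sharp transition under that channel.

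*Model.*— Place an $N$-level qudit on each edge of an $L_1\times L_2$ periodic square lattice, with $L_i\ge3$ and edges oriented along the axes. For an edge field $w$, let $\mathrm dw$ be its oriented sum around each plaquette, and write $\langle v,w\rangle=\sum_ev_ew_e$.

Let $\gamma_i$ be the indicator of a straight cycle in direction $i$. Let $\gamma_i^*$ be the indicator of the direction-$i$ edges crossed by one straight dual cycle. Averaging over parallel translates gives fields $h_i$ and $h_i^*$, constant on the direction-$i$ edges, with
$$\|h_1\|_2^2=\|h_2^*\|_2^2=L_1/L_2,\qquad \|h_2\|_2^2=\|h_1^*\|_2^2=L_2/L_1 .$$
Two parallel cycles bound a strip. Hence there is a real plaquette function $\chi_i$ such that
$$\langle\gamma_i,w\rangle=\langle h_i,w\rangle+\langle\chi_i,\mathrm dw\rangle. \tag{1}$$

In the toric code, the error $\prod_eZ_e^{z_e}$ has syndrome $\mathbf m=\mathrm dz$ and logical class $a_i=\langle\gamma_i,z\rangle$, both modulo $N$. Errors of type $X$ are described in the same way on the dual lattice. The two types are independent throughout. We maximally entangle the code $Q$ with a reference $R$, apply the noise $\mathcal E$ to $Q$, and study
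$$I_c=S(\mathcal E[\rho_Q])-S(\mathcal E[\rho_{RQ}]).$$
The letters $c,C$ denote positive constants that may change from line to line.

*Diagonalization.*— We recall the formula of [5,6] for a CSS code with two logical qudits. Pauli errors with different syndromes or logical classes send the entangled state to orthogonal vectors. Thus $S(\mathcal E[\rho_{RQ}])$ is the Shannon entropy of all syndromes and classes. The state $\mathcal E[\rho_Q]$ is maximally mixed in each $N^2$-dimensional syndrome space. Subtracting the entropies gives
$$I_c=2\log N-A_x-A_z,\qquad A_z=H(\mathbf a\mid\text{syndrome}), \tag{2}$$
with $A_x$ defined likewise.

*Estimating the logical class.*— Suppose the error is the reduction of an integer field $\zeta$, and put
$$K_i=\langle\gamma_i,\zeta\rangle,\qquad \xi_i=\langle h_i,\zeta\rangle.$$
By (1), the integer syndrome $\mathbf S=\mathrm d\zeta$ determines $K_i-\xi_i$. At fixed aspect ratio, the variance of $\xi_i$ does not grow with the size. The decoder, however, sees $\mathbf S$ only up to a small density of mistakes, which act as vortices. Our first lemma removes their effect.

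Attach independent random variables to the edges and plaquettes. Call a field *$r$-local* if its value at each point depends only on the variables within sup-distance $r$. All lattices below have full rank.

**Lemma 1.** *Let $\Gamma$ be a lattice of minimal distance at least $1$ in a Euclidean space of any dimension. Let $w$ be a $0$-local vector field on edges and $b$ a $1$-local $\Gamma$-valued field on plaquettes. Suppose that for some $B\ge10$ and $0<\delta\le B^{-10^4}$:*

*(a) $\mathbb E|b_f|^{12}\le\delta$ for every plaquette $f$;*

*(b) $\mathbb P(|\langle v,w\rangle|\ge\frac14)\le\delta$ for every real $v$ with $\|v\|_2^2\le20/\log B$ and $\|v\|_\infty\le1/B$.*

*Then there are functions $\theta_i$ of $Y=\mathrm dw+b$ such that*
$$\langle\gamma_i,w\rangle-\theta_i\equiv\langle h_i,w\rangle+\Delta_i \pmod\Gamma,\qquad \mathbb E|\Delta_i|^2\le\sqrt\delta\,\|h_i\|_2^2 .$$

The proof is in Section I of the Supplementary Material. It is a multiscale argument in the spirit of [12,14,15].

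When only $\mathrm dw$ modulo $\Gamma$ is known, we take $Y$ to be its shortest representative. Then $|b|\le2|\mathrm dw|$, and $b$ vanishes wherever $|\mathrm dw|<\frac12$. On the dual lattice, the lemma holds with the divergence, $\gamma_i^*$ and $h_i^*$ in place of $\mathrm d$, $\gamma_i$ and $h_i$.

*Duality.*— An estimator bounds $A_z$ from above. For a lower bound we apply the estimator to a Fourier-dual noise, an idea familiar from channel duality [16] and Regev's reduction [17].

Let $\zeta_e$ be independent, with laws $\mu_e$ supported on cosets of a lattice $\Gamma$. The *dual noise* consists of independent variables $\varphi_e$, defined modulo the dual lattice $\Gamma^*$, with densities
$$\Big|\sum_z\sqrt{\mu_e(z)}\,e^{2\pi i z\cdot\varphi}\Big|^2$$
relative to the uniform law. These densities are even.

**Lemma 2.** *Let $\mathcal S$ be a subgroup of the $\Gamma$-valued edge fields, and let $g$ be any such field. Let $\Phi(\varphi)$ satisfy $|\Phi|\le1$ and depend only on the numbers $\langle\varphi,z\rangle\bmod1$, $z\in\mathcal S$. Then*
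$$\sum_{\text{cosets }\mathcal C\text{ of }\mathcal S}\sqrt{\mathbb P(\zeta\in\mathcal C)\,\mathbb P(\zeta\in\mathcal C+g)}\ \ge\ \big|\mathbb E\,\Phi(\varphi)e^{2\pi i\langle\varphi,g\rangle}\big|.$$

*Proof.* Put $\psi(z)=\prod_e\sqrt{\mu_e(z_e)}$. The right side is $|\langle\psi,V\psi\rangle|$, where the contraction $V$ multiplies Fourier transforms by $\Phi e^{2\pi i\langle\varphi,g\rangle}$. If $\Phi$ is a trigonometric polynomial, $V$ is a combination of translations by elements of $g+\mathcal S$. It therefore maps $\ell^2(\mathcal C)$ into $\ell^2(\mathcal C+g)$, and Cauchy–Schwarz on each coset gives the claim. A general $\Phi$ is the limit in measure of its Fejér means, which are also bounded by $1$. ∎

We use this to bound
$$F_i=\mathbb E\sum_{K\in\mathbb Z^2}\sqrt{\pi(K)\,\pi(K+\hat e_i)},$$
where $\pi$ is a conditional law of $(K_1,K_2)$ and $\hat e_i$ is a unit vector. When the direct and dual estimates nearly saturate the uncertainty relation, the conditional law must be nearly Gaussian. Define
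$$G_\kappa(u)=\frac{e^{-u^2/2\kappa}}{\sum_{j\in\mathbb Z}e^{-(u+j)^2/2\kappa}},$$
which is a probability distribution on each coset of $\mathbb Z$.

**Lemma 3.** *Let $\pi$ be the law of a real variable $\xi$ conditioned on data that determine $\xi\bmod1$. Put $F=\mathbb E\sum_u\sqrt{\pi(u)\pi(u+1)}$. For every $\kappa>0$, the relative entropy satisfies*
$$\mathbb E\,D(\pi\|G_\kappa)\le16\kappa e^{1/\kappa}\Big(e^{-1/4\kappa}\,\mathbb E\cosh\frac{\xi}{2\kappa}-F\Big). \tag{3}$$

*Proof.* Fix the coset and write $G=G_\kappa$. Let $\Omega(y)\propto e^{-y^2/2\kappa}$ agree with $G$ on the coset. We use
$$\mathrm{Ent}(f^2)=\inf_{a>0}\int\big(f^2\log(f^2/a)-f^2+a\big),$$
whose integrand is nonnegative. Gross's inequality [18] states that $\mathrm{Ent}_\Omega(f^2)\le2\kappa\int f'^2\,\Omega$.

Extend $f=\sqrt{\pi/G}$ as a constant on each interval $[u-\frac14,u+\frac14]$, with $f'\propto1/\Omega$ in each gap. The interval has $\Omega$-mass at least $\frac12e^{-1/32\kappa}G(u)$. Since $1/\Omega$ is convex, the following gap contributes at most $2\Omega(u+\frac12)(f(u+1)-f(u))^2$ to $\int f'^2\Omega$. Also $\Omega(u+\frac12)=e^{1/8\kappa}\sqrt{G(u)G(u+1)}$. Hence
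$$D(\pi\|G)=\mathrm{Ent}_G(f^2)\le8\kappa e^{1/\kappa}\sum_u\sqrt{G(u)G(u+1)}\,\big(f(u+1)-f(u)\big)^2 .$$
Expand the square, use $\sqrt{G(u\pm1)/G(u)}=e^{-1/4\kappa\mp u/2\kappa}$, and average. ∎

For $\xi=\xi_i$, we have $F=F_i$ if we also condition on the other component of $K$. Otherwise $F\ge F_i$, by Cauchy–Schwarz.

*Coherent Information.*— We begin with qudits. Gaussian errors of width $\sigma$ are $z_e=\zeta_e\bmod N$, where the $\zeta_e$ are independent integers with weights proportional to $e^{-\zeta_e^2/2\sigma^2}$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Consider the $\mathbb Z_N$ toric code on an $L\times L$ torus, $L\ge3$, with independent Gaussian $X$ and $Z$ errors of widths $C\le\sigma_x,\sigma_z\le N/C$. Then*
$$\Big|I_c-2\log\frac{N}{2\pi e\,\sigma_x\sigma_z}\Big|\le C\sum_{\sigma=\sigma_x,\sigma_z}\big(e^{-c\sigma^2}+e^{-cN^2/\sigma^2}\big).$$

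*Proof.* Write $\simeq$ and $\lesssim$ for equality and inequality up to $C(e^{-c\sigma^2}+e^{-cN^2/\sigma^2})$. By (2), it suffices to show $A_z\simeq\log(2\pi e\sigma^2)$. Poisson summation (Supplementary Section II) gives
$$\mathbb Ee^{\lambda\zeta_e}\le e^{\lambda^2\sigma^2/2},\qquad \mathbb E\zeta_e^2\simeq\sigma^2,\qquad -\log G_{\sigma^2}(u)\simeq\frac{u^2}{2\sigma^2}+\frac12\log(2\pi\sigma^2). \tag{4}$$

**(1) Upper bound.** Lemma 1 applies to $w=\zeta/N$ with $\Gamma=\mathbb Z$, $B=10$ and $\delta=Ce^{-cN^2/\sigma^2}$. Let $u_i$ be the shortest representative of $a_i-N\theta_i$ modulo $N$. Its root mean square is at most $\sigma+N\delta^{1/4}$. The numbers $G_{\sigma^2}(u_i)$ sum to at most $1$ as $a_i$ varies. Therefore
$$H(a_i|\mathbf m)\le-\mathbb E\log G_{\sigma^2}(u_i)\lesssim\tfrac12\log(2\pi e\sigma^2).$$

**(2) Lower bound.** Represent the dual noise of $\zeta$ in $[-\frac12,\frac12]$, where it is centered. By (G3) of the Supplementary Material, we can couple it edge by edge to centered Gaussians of variance $1/(16\pi^2\sigma^2)$, with mean square difference at most $Ce^{-c\sigma^2}$. Gaussian tails and Chebyshev's inequality then verify the hypotheses of Lemma 1 on the dual lattice, with $B=10$ and $\delta=Ce^{-c\sigma^2}$. Call the resulting estimates $\theta_i^*$.

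In Lemma 2, let $\mathcal S$ consist of the integer fields with zero syndrome and zero class. Its cosets are labeled by $(\mathbf S,K)$. It contains all gradients, so $\Phi$ may depend on the divergence of $\varphi$ modulo $1$. Taking $g=\gamma_i^*$ and $\Phi=e^{-2\pi i\theta_i^*}$ gives
$$F_i\ge\big|\mathbb Ee^{2\pi i(\langle h_i^*,\varphi\rangle+\Delta_i)}\big|\ge e^{-1/8\sigma^2}-Ce^{-c\sigma^2}.$$
By (4), $\mathbb E\cosh(\xi_i/2\sigma^2)\le e^{1/8\sigma^2}$. The leading terms in (3) thus cancel at $\kappa=\sigma^2$. Since a conditional entropy equals $-\mathbb E\log G_{\sigma^2}(\xi_i)-\mathbb ED(\pi\|G_{\sigma^2})$, we obtain
$$H(K|\mathbf S)=H(K_1|\mathbf S)+H(K_2|K_1,\mathbf S)\simeq\log(2\pi e\sigma^2).$$

Given $\mathbf a$ and $\mathbf S$, the integers $J_i=\lfloor\xi_i/N+\frac12\rfloor$ determine $K$. For $j\ge1$, $\mathbb P(|J_i|\ge j)\le2e^{-j^2N^2/8\sigma^2}$, so $H(J_i)\simeq0$. Finally,
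$$A_z\ge H(\mathbf a|\mathbf S)\ge H(K|\mathbf S)-H(J_1)-H(J_2).\qquad∎$$

A single error has entropy $\simeq\frac12\log(2\pi e\sigma^2)$. In this window, a toric code of any size therefore has the coherent information of two unencoded qudits, up to exponentially small terms.

*Coherent Information II.*— We now set $N=2$ and use the channel of [5]: every qubit independently suffers $X$ with probability $p_x$ and $Z$ with probability $p_z$. For a standard normal variable $\mathcal N$, define
$$g_\kappa(u)=\sum_{j\in\mathbb Z}G_\kappa(u+2j),\qquad \mathcal A(\kappa)=-\mathbb E\log g_\kappa(\sqrt\kappa\,\mathcal N). \tag{5}$$
This is the entropy of a fair bit $a$ given $a+\sqrt\kappa\,\mathcal N$ modulo $2$, which is the decoding problem of one Gottesman–Kitaev–Preskill qubit [19]. It rises continuously from $0$ to $\log2$ and lies strictly between them for $0<\kappa<\infty$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are an integer $\rho$, a number $p_0\in(0,\varepsilon/2)$, and a periodic CNOT circuit $U$ with the following properties. Its depth, range and number of ancillas per site do not depend on the system size. Apply $U$ to the qubit toric code on an $L\times\rho L$ torus, $L$ even, with ancillas in the states $|0\rangle$ and $|+\rangle$. Then apply the channel to all qubits. If $p_x\le p_0/\varepsilon$ and $\varepsilon p_0\le p_z\le\frac12$,*
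$$\limsup_{L\to\infty}\big|I_c-\log2+\mathcal A(p_z/p_0)\big|\le\varepsilon. \tag{6}$$
*For all sufficiently small $p_x$ and $p_z$, $I_c\to2\log2$.*

The plan is to let ancillas count errors, so that a binary syndrome reveals an integer one. Counts are occasionally wrong, and for a single count the noise that the lower bound needs is too large for hypothesis (b) of Lemma 1. We therefore give each error a charge in a high-dimensional lattice that, like its dual, has no short vectors. Such lattices were used to stabilize gapless phases in [20].

*Proof.* Choose $\kappa_1\ge1/\varepsilon$ with $\mathcal A(\kappa_1)\ge\log2-\varepsilon/2$. We first treat $\varepsilon\le p_z/p_0\le\kappa_1$. We choose large parameters $s,B,M,W$ in this order, with $s$ an integer, and finally let $L\to\infty$. Constants may depend on $\varepsilon$. The symbol $o(1)$ denotes a quantity made arbitrarily small by these choices, uniformly in this range of $p_z$.

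**(1) Charges.** We use two published facts.

- For every large $D$, there is a self-dual lattice in $\mathbb R^D$ of minimal distance at least $\sqrt D/5$. This follows from the Conway–Thompson theorem, whose bound on the squared distance is asymptotic to $D/(2\pi e)$ [21].
- The minimal distance of a lattice in $\mathbb R^D$, times the covering radius of its dual, is at most $D/2$ [22].

Put $P=s^2$, $\rho=s^3$ and $D=25s^{10}$. Let $\Lambda$ be such a self-dual lattice scaled by $1/s$, with basis $\beta_1,\dots,\beta_D$. Then $\Lambda$ has minimal distance at least $P^2$. Its dual has minimal distance at least $s\sqrt D/5$ and covering radius at most $5s\sqrt D/2$. Define
$$\Gamma=\{(t,n,x)\in\mathbb Z^2\times\mathbb R^D:\ x\in\Lambda+(t\beta_1+n\beta_2)/P\}.$$
The minimal distance of $\Gamma$ is at least $P$. Indeed, a nonzero $x$ lies in $\Lambda/P$, while $x=0$ forces $P$ to divide both $t$ and $n$. Let $\Gamma_0\subset\mathbb R^{1+D}$ be the slice $t=0$.

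Give the slice $t=1$ the Gaussian law with weights $e^{-(n^2+|x|^2)/2s^2}$. Approximate it by a finitely supported law $\mu$ on that slice with rational weights, within $e^{-s}$ in total variation and within $1$ in the operator norm of the second moments. By (G1) and (S4) of the Supplementary Material, a charge $q\sim\mu$ satisfies
$$\mathbb En^2=(1+o(1))s^2,\qquad \mathbb E(\omega\cdot q)^2\le3s^2\quad\text{for all unit vectors }\omega. \tag{7}$$

Choose an isomorphism $u:\Gamma\to\mathbb Z^{D+2}$ whose first coordinate is $t$. Adding a large multiple of $t$ to the other coordinates makes all of them nonnegative on the support of $\mu$.

**(2) The circuit.** At each plaquette, place $D+2$ tables of $M$ ancillas in the state $|+\rangle$, called *flags*. A *fault* on an edge is generated as follows. Draw a charge $q\sim\mu$. At each of the two adjacent plaquettes, and for each $j$, throw $u_j(q)$ balls independently and uniformly into the flags of table $j$.

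There are finitely many faults, with rational probabilities. Give each edge $W$ qubits, called *carriers*, and label them by faults in exact proportion to these probabilities. One carrier with odd $n$ is the toric code qubit. The others are ancillas in the state $|0\rangle$. The circuit $U$ has two stages:

1. Apply a CNOT from each toric code qubit to every other carrier on its edge with odd $n$.
2. Apply a CNOT from each flag to every carrier whose fault puts an odd number of balls in that flag.

The result is a local CSS code with two logical qubits. Conjugated back through $U$, a $Z$ error on a carrier acts as $Z^n$ on the toric code qubit and flips each flag once per ball. A $Z$ error on a flag flips only that flag. The syndrome consists of the toric code syndrome and the flipped flags.

A $Z$ error of probability $p_z$ is the parity of a Poisson number of events with mean $-\frac12\log(1-2p_z)$. Set $p_0=s/W$. Each edge then receives a Poisson number $t_e$ of independent faults, with mean $\kappa s$, where $\kappa=p_z/p_0+o(1)$.

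Color the plaquettes as a checkerboard. Let $\zeta_e\in\Gamma$ be the total charge on $e$, multiplied by the sign of $e$ in the boundary of its black plaquette. Put $\mathbf S=\mathrm d\zeta$. Up to a known sign, $u(\mathbf S_f)$ lists the numbers of balls in the tables at $f$.

From now on, $K_i$ and $\xi_i$ are formed from the $n$-component of $\zeta$. The logical class is $a_i=K_i\bmod2$. The signs alternate along each cycle, so $K_i$ and $\xi_i$ are centered. Since $\|h_1\|_2^2=s^{-3}$ and charges are bounded, (7) shows that
$$\xi_1\ \text{converges, with its exponential moments, to a Gaussian of variance }\kappa+o(1). \tag{8}$$

**(3) Upper bound.** Estimate $\mathbf S_f$ by counting the flipped flags in each table. If the parity of the estimated $n$-component disagrees with the toric code syndrome, add a fixed vector with odd $n$. The resulting estimate $\hat{\mathbf S}$ satisfies $\hat{\mathbf S}_f-\mathbf S_f\in\Gamma_{\rm ev}$, the sublattice with $n$ even.

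Apply Lemma 1 to the lattice $\Gamma_{\rm ev}/P$, with
$$w=(\zeta-\mathbb E\zeta)/P,\qquad b=(\hat{\mathbf S}-\mathbf S)/P,\qquad\delta=B^{-10^4}.$$
The field $Y=\mathrm dw+b$ is a function of the syndrome.

To check (b), take a unit vector $\omega$ and put $\lambda=10^6\log B$. For large $B$, we have $\lambda\|v\|_\infty|q|/P\le1$ on the support of $\mu$. Using (7) and $e^y-1-y\le y^2$ for $|y|\le1$,
$$\log\mathbb Ee^{\lambda\,\omega\cdot\langle v,w\rangle}\le\kappa s\,\lambda^2\|v\|_2^2\,\frac{3s^2}{P^2}\le\log B$$
once $s$ is large. Hence $\mathbb P(\omega\cdot\langle v,w\rangle\ge\frac18)\le B^{-10^5}$. A union bound over a $\frac12$-net of the unit sphere, with at most $5^{D+2}$ points, proves (b) for large $B$.

To check (a), note that $b_f=0$ unless two balls at $f$ share a flag or a flag at $f$ itself suffers an error. The probability of this tends to zero as $M$ and then $W$ grow. Moreover, $|b_f|$ is at most an $s$-dependent multiple of the number of balls and flag errors at $f$, whose moments stay bounded. Cauchy–Schwarz gives (a).

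The $n$-component of the conclusion of Lemma 1 provides a function $\theta$ of the syndrome with
$$a_1-\theta\equiv\xi_1+\Delta\pmod2,\qquad\mathbb E\Delta^2=o(1).$$
The function $g_\kappa$ is smooth, positive and $2$-periodic, with $g_\kappa(u)+g_\kappa(u+1)=1$. Using it as a trial distribution for $a_1$, and then using (8), gives
$$A_z\le\log2-\mathbb E\log g_\kappa(\xi_1+\Delta)=\log2+\mathcal A(\kappa)+o(1). \tag{9}$$

**(4) Lower bound.** Reveal $\mathcal F=(\mathbf S,(t_e)_e)$. Given $\zeta$, the law of the syndrome depends only on $\mathbf S$, so $A_z\ge H(\mathbf a|\mathcal F)$.

Given $(t_e)$, the $\zeta_e$ are independent and lie in cosets of $\Gamma_0$. Their dual noise $\varphi_e=(\alpha_e,y_e)$ is defined modulo
$$\Gamma_0^*=\{(j-y\cdot\beta_2/P,\ y):\ j\in\mathbb Z,\ y\in\Lambda^*\}.$$
Use the norm
$$|(\alpha,y)|_*^2=\alpha^2+25|y|^2/(s^2D).$$
In this norm, $\Gamma_0^*$ has minimal distance at least $1$ and covering radius at most $13$. Take shortest representatives. After averaging over $t_e$, the $\varphi_e$ are independent, identically distributed and symmetric.

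By (G2), (G3) and (S4), $\varphi_e$ agrees modulo $\Gamma_0^*$, except with probability $Ce^{-cs}$, with a Gaussian mixture of conditional covariance $[16\pi^2s^2\max(t_e,1)]^{-1}\mathbb I$. The twelfth moment of this mixture in the norm $|\cdot|_*$ is at most $Cs^{-18}$. It is therefore its own shortest representative except with probability $Cs^{-18}$. Since $|\varphi_e|_*\le13$,
$$\mathbb E|\varphi_e|_*^{12}\le Cs^{-18},\qquad \mathbb E\alpha_e^2=\frac{1+o(1)}{16\pi^2\kappa s^3},\qquad\mathbb E|(0,y_e)|_*^2\le Cs^{-5}. \tag{10}$$

The Kahane–Khintchine and Minkowski inequalities give $\mathbb E|\langle v,\varphi\rangle|_*^{12}\le C\|v\|_2^{12}s^{-18}$, with $C$ independent of the dimension. Thus Lemma 1 applies on the dual lattice with $B=10$ and $\delta=Cs^{-18}$. It gives functions $\theta_i^*$ of the divergence of $\varphi$ modulo $\Gamma_0^*$ such that
$$\langle\gamma_i^*,\varphi\rangle-\theta_i^*\equiv(\bar\alpha_i,\bar y_i):=\langle h_i^*,\varphi\rangle+\Delta_i,\qquad\mathbb E|\Delta_i|_*^2\le Cs^{-6}.$$
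Let $\hat y_i$ be the shortest representative, modulo $\Lambda^*$, of the last $D$ coordinates of the left side. By (10), $\mathbb E|(0,\bar y_i)|_*^2\le Cs^{-2}$. Hence $\hat y_i=\bar y_i$ with probability $1-o(1)$.

In Lemma 2, let $\mathcal S$ consist of the $\Gamma_0$-valued fields with $\mathrm dz=0$ and $K=0$. Its cosets are labeled by $(\mathbf S,K)$. It contains all gradients and the fields $(0,x)\gamma_i^*$ with $x\in\Lambda$. So $\Phi$ may depend on both $\theta_i^*$ and $\hat y_i$. Choose
$$g=(1,\beta_2/P)\,\gamma_i^*,\qquad\Phi=\exp\big[-2\pi i\,(\theta_i^*+(0,\hat y_i))\cdot(1,\beta_2/P)\big].$$
Whenever $\hat y_i=\bar y_i$, we have $\Phi e^{2\pi i\langle\varphi,g\rangle}=e^{2\pi i\bar\alpha_i}$. Apply the lemma conditionally on $(t_e)$ and average. Since $\|h_1^*\|_2^2=s^3$ and $\|h_2^*\|_2^2=s^{-3}$, (10) and the central limit theorem give
$$F_1\ge e^{-1/8\kappa}-o(1),\qquad F_2\ge1-o(1).$$

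By (8) and Lemma 3, the law of $\xi_1$ given $\mathcal F$ has mean relative entropy $o(1)$ with respect to $G_\kappa$. Reduction modulo $2$ cannot increase relative entropy. Therefore
$$H(a_1|\mathcal F)\ge-\mathbb E\log g_\kappa(\xi_1)-o(1)=\mathcal A(\kappa)-o(1).$$

Let $(\pi_0,\pi_1)$ be the law of $a_2$ given $K_1$ and $\mathcal F$. Cauchy–Schwarz gives $\mathbb E\,2\sqrt{\pi_0\pi_1}\ge F_2$. A binary entropy is at least $4\pi_0\pi_1\log2$, so $H(a_2|K_1,\mathcal F)\ge F_2^2\log2$. Together with (9), this proves
$$A_z=\log2+\mathcal A(p_z/p_0)+o(1). \tag{11}$$

**(5) Remaining error rates.** Fix the parameters so that the error in (11) is at most $\varepsilon/2$. By data processing, $A_z$ is nondecreasing for $p_z\le\frac12$, and it is at most $2\log2$. Our choice of $\kappa_1$ therefore extends (11), with error $\varepsilon$, to all $p_z\ge\kappa_1p_0$.

Ancilla carriers are only targets in $U$, so their $X$ errors commute with it. After conjugation, an $X$ error on the toric code qubit at $e$ can arise only from that qubit or from the flags of its two plaquettes. Its probability is at most
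$$\bar p=(2(D+2)M+1)\,p_0/\varepsilon,$$
which is small for large $W$. Any $k$ edges include at least $k/7$ that share no plaquette, so all $k$ are faulty with probability at most $\bar p^{\,k/7}$.

As in [2], minimum-weight decoding fails only if at least half the edges of a noncontractible simple cycle are faulty. This has probability at most
$$\rho L^2\sum_{k\ge L}(8\bar p^{\,1/14})^k\to0.$$
Fano's inequality gives $A_x\to0$, and (2) yields (6). The same count gives $A_z\to0$ when $Wp_z$ is small. ∎

*Failure of the step-function picture.*— A step function would confine the limit of $I_c$ to integer multiples of $\log2$, apart from isolated error rates. Fix any compact interval of positive values of $p_z/p_0$, and take $\varepsilon$ small. Equation (6) then keeps $I_c$ away from both $0$ and $\log2$ on the whole interval, for all large sizes. The premise used in [5] therefore cannot hold for all local CSS codes, even those a constant-depth circuit away from the toric code.

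The circuit can also be moved from the code into the noise.

**Corollary.** *For every $\varepsilon\in(0,1)$, there are $p_0>0$ and a periodic family of bounded-range products of $Z$ operators with the following property. Apply each member independently with probability $p_z\in[\varepsilon p_0,\frac12]$ to the ordinary qubit toric code, with no other noise. Then (6) holds along square tori whose side is a multiple of a fixed integer.*

*Proof.* Take a torus of side $k\rho L$, with $k$ a large constant. Mark a regular $L\times\rho L$ array of plaquettes, with spacings $k\rho$ and $k$. Represent $Z$ on an edge of the original code by the straight string joining the corresponding marked plaquettes. Represent each flag flip by $Z$ on a nearby edge, choosing these edges so that their adjacent plaquettes are distinct and unmarked. Each error in step (2) becomes a product of bounded range. The new syndrome is equivalent to the old one, and the two logical classes differ by a function of it. Hence $A_z$ is unchanged. ∎

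*Conclusion.*— We evaluated the exact formula of [5] at arbitrarily large sizes in two settings: qudit toric codes under Gaussian errors of intermediate width, and a family of local qubit codes under independent Pauli errors. In both, estimates for the noise and for its Fourier dual nearly saturate an uncertainty relation, which fixes the conditional law of the logical class.

The constants are very large, and the circuit in Theorem 2 depends on the desired accuracy. We bound all limit points of $I_c$ but do not prove that a limit exists. Theorem 2 also constrains the remaining question about the unmodified qubit toric code: a proof that it has a single sharp transition must use structure that constant-depth circuits do not preserve.

---

# Supplementary Material

## I. Removing vortices: proof of Lemma 1

Set
$$r_0=B^{64},\qquad r_{j+1}=r_j^{3/2},\qquad\delta_1=\delta r_0^{36}.$$
Then $\delta_1\le\sqrt\delta$ and $\delta_1\le B^{-7696}$. Fix a total order on the plaquettes.

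Starting from $b_0=b$, we construct $\Gamma$-valued, $r_j$-local fields $b_j$ on plaquettes and, for $j\ge1$, $n_j$ on edges. Writing
$$w_j=w+\sum_{k=1}^j(n_k-\mathbb En_k),$$
we require that $Y_j=\mathrm dw_j+b_j$ be a function of $Y$. We also require, at every plaquette or edge,
$$|b_j|\le|b|+r_j^5,\qquad\mathbb P(b_j\ne0)\le\delta_1r_j^{-36}, \tag{S1}$$
$$|n_j|\le r_j^7,\qquad\mathbb P(n_j\ne0)\le\delta_1r_j^{-21}. \tag{S2}$$
Hypothesis (a) gives (S1) for $j=0$.

Each value of $n_k$ is correlated with at most $r_k^3$ values, so (S2) bounds the variance of $\langle v,n_k\rangle$ by $\delta_1r_k^{-4}\|v\|_2^2$. Summing standard deviations gives
$$\mathbb E|\langle v,w_j-w\rangle|^2\le\tfrac14\delta_1\|v\|_2^2. \tag{S3}$$

Assume stage $j$ is complete. Write
$$r=r_j,\qquad R=r_{j+1},\qquad\ell=5r^{5/4},\qquad J=\lfloor\tfrac18\log_Br\rfloor.$$
Then $J\ge8$ and $R\le B^{14J}$.

### A. Measuring the enclosed charge

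For a plaquette $f$ and $1\le k\le J$, let $\eta_k$ equal $1$ within distance $B^{2k-1}r$ of $f$ and $0$ beyond distance $B^{2k}r$. In between, let it be linear in the logarithm of the distance. All these functions vanish beyond distance $\ell/5$.

Test $k$ at $f$ returns the point of $\Gamma$ at distance less than $\frac12$ from
$$\langle\eta_k,Y_j\rangle=\langle\eta_k,b_j\rangle+\langle\mathrm d^{\mathsf T}\eta_k,w_j\rangle.$$
It returns $0$ if there is no such point. Call the test *noisy* if the last term has norm at least $\frac12$.

At most $12a$ edges separate plaquettes at distance $a$ from those at distance $a+1$. Across such an edge, $\eta_k$ changes by at most $1/(a\log B)$. Summing over the annulus shows that $v=\mathrm d^{\mathsf T}\eta_k$ satisfies the conditions in (b). By (b) and (S3), each test is noisy with probability at most $40\delta_1$. These $J$ events are independent, because the annuli are more than $4r$ apart and $w_j$ is $r$-local.

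Call $f$ *reliable* if fewer than $J/4$ of its tests are noisy and $|b_f|\le r^5$. Using (a) for the second condition,
$$\mathbb P(f\text{ is not reliable})\le2^J(40\delta_1)^{J/4}+\delta r^{-60}\le2\delta_1R^{-40}.$$

### B. The correction

Plaquette $f$ *reports* $q$ if $0<|q|\le40r^7$ and more than half of its tests return $q$. Set $\hat b_f=q$ if $f$ reports $q$ and no earlier plaquette within distance $\ell$ reports anything. Otherwise set $\hat b_f=0$. Put $b'=b_j-\hat b$.

An *island* is a nonempty subset of the support of $b'$ with three properties:

- Its diameter is at most $\ell$, and it is more than $\ell$ away from the rest of the support.
- The sum of $b'$ over it is zero.
- It satisfies $|b'|\le R^5$ throughout.

Distinct islands are disjoint. In each island, transport every charge to the first plaquette along a fixed shortest dual path. This defines a $\Gamma$-valued field $n_{j+1}$ such that $\mathrm dn_{j+1}$ equals $b'$ on islands and zero elsewhere. Set
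$$b_{j+1}=b'-\mathrm dn_{j+1},\qquad Y_{j+1}=Y_j-\hat b-\mathrm d\,\mathbb En_{j+1}.$$
The field $Y_{j+1}$ is a function of $Y$, and it equals $\mathrm dw_{j+1}+b_{j+1}$. The decoder does not need to know the islands.

The new fields are $5\ell$-local, and hence $R$-local. A ball of radius $10\ell$ contains at most $R^2$ plaquettes, so $|n_{j+1}|\le R^7$. Also
$$|b_{j+1}|\le|b|+r^5+40r^7\le|b|+R^5.$$

### C. Isolated clusters are removed

Fix $f$, and let $T$ be the support of $b_j$ within distance $10\ell$ of $f$. Suppose that every plaquette in this ball is reliable and that $T$ is empty or has diameter at most $2r$. We claim that $b_{j+1}(f)=0$.

Let $q$ be the total charge on $T$. Then $|q|\le(4r+1)^2\cdot2r^5\le40r^7$. Consider a plaquette $f'$ within distance $9\ell$ of $f$. Its tests see no charge outside $T$, and all but at most one of its functions $\eta_k$ are identically $0$ or identically $1$ on $T$. Since $J/4+1\le J/2$, it follows that:

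- $f'$ can report only $q$, and only if it is within $\ell/5$ of $T$;
- if $q\ne0$ and $f'\in T$, then $f'$ does report $q$.

If $b'(f)=0$, the claim is immediate. Otherwise $f$ is within $\ell/5$ of $T$. The union of $T$ with the reporting plaquettes within $9\ell$ of $f$ then contains $f$ and has diameter at most $\ell$. If $q\ne0$, exactly one of its plaquettes receives the correction $q$. If $q=0$, none does. In both cases $f$ belongs to an island, which proves the claim.

Values of $b_j$ at distance greater than $2r$ are independent. Therefore
$$\mathbb P(b_{j+1}(f)\ne0)\le R^4(\delta_1r^{-36})^2+2\delta_1R^{-38}\le\delta_1R^{-36}.$$
If $T$ is empty and the whole ball is reliable, then $b'$ vanishes within $9\ell$ of $f$. For an edge $e$ of $f$, this gives
$$\mathbb P(n_{j+1}(e)\ne0)\le R^2\delta_1r^{-36}+2\delta_1R^{-38}\le\delta_1R^{-21}.$$
The induction is complete. No step required $r_j$ to be smaller than the torus.

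### D. The estimator

Define
$$\theta_i=\langle\chi_i,Y_j\rangle+\sum_{k\le j}\langle\gamma_i,\mathbb En_k\rangle.$$
When $b_j$ vanishes everywhere, (1) applied to $w_j$ gives the congruence of Lemma 1 with $\Delta_i=\langle h_i,w_j-w\rangle$, since each $n_k$ is $\Gamma$-valued. Otherwise choose $\Delta_i$ of least norm satisfying the congruence. Its norm is at most the covering radius of $\Gamma$. By (S1), the probability of this second case tends to zero as $j\to\infty$ on the fixed torus. For large $j$, (S3) therefore gives
$$\mathbb E|\Delta_i|^2\le\delta_1\|h_i\|_2^2\le\sqrt\delta\,\|h_i\|_2^2.\qquad∎$$

## II. Review of lattice Gaussians

The following facts are standard [17,22,23]. For a lattice $\Gamma$, put
$$\vartheta(\tau)=\sum_{k\in\Gamma^*\setminus\{0\}}e^{-2\pi^2\tau|k|^2},$$
and assume $\vartheta=\vartheta(\tau)\le\frac14$. A Gaussian with parameter $\tau$ on a coset of $\Gamma$ has weights $e^{-|z|^2/2\tau}$. Implied constants are independent of the dimension.

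**(G1) Moments.** By Poisson summation, the total weight of a coset is $1+O(\vartheta)$ times a number that does not depend on the coset. It is largest for $\Gamma$ itself, because all Fourier coefficients are positive. Completing the square gives
$$\mathbb Ee^{v\cdot z}=(1+O(\vartheta))\,e^{\tau|v|^2/2},$$
and the prefactor is at most $1$ on $\Gamma$ itself. In particular, every directional second moment is $(1+o(1))\tau$ as $\vartheta\to0$. For $\Gamma=\mathbb Z$, differentiating Poisson's formula gives $\mathbb Ez^2=\tau+O(e^{-c\tau})$ for $\tau\ge1$. These statements imply (4).

**(G2) Sums.** Let $\tau',\tau''\ge2\tau$. The sum of independent Gaussians with these parameters is within $O(\vartheta)$, in total variation, of the Gaussian with parameter $\tau'+\tau''$ on the sum of the cosets. Indeed, completing the square in the convolution leaves a total coset weight with parameter $\tau'\tau''/(\tau'+\tau'')\ge\tau$, and (G1) applies.

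**(G3) Dual noise.** By Poisson summation, the dual density of a Gaussian is proportional to
$$\Big|\sum_{k\in\Gamma^*}\omega_k\,e^{-4\pi^2\tau|\varphi+k|^2}\Big|^2,\qquad|\omega_k|=1.$$
The diagonal terms give a continuous Gaussian of covariance $(16\pi^2\tau)^{-1}\mathbb I$, reduced modulo $\Gamma^*$. The off-diagonal terms have relative $L^1$ mass at most $\vartheta$. The two laws are therefore within $O(\vartheta)$ in total variation. By Parseval's identity, changing a law by $\nu$ in total variation changes its dual by $O(\sqrt\nu)$.

Finally, consider the lattice $\Gamma_0$ in Theorem 2. Let $\lambda\ge s\sqrt D/5$ be the minimal distance of $\Lambda^*$. Comparing volumes shows that at most $(2k+3)^D$ points of $\Lambda^*$ have length below $(k+1)\lambda$. Separating the vectors of $\Gamma_0^*$ with $y=0$ from the rest gives, for $\tau\ge1$ and large $s$,
$$\vartheta(\tau)\le\sum_{j\ne0}e^{-2\pi^2\tau j^2}+3\sum_{k\ge1}(2k+3)^De^{-2\pi^2\tau k^2s^2D/25}\le Ce^{-\tau}. \tag{S4}$$

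Consequently, a sum of $t\ge1$ independent charges drawn from $\mu$ is within $Cte^{-s}$ of a Gaussian with parameter $ts^2$. Its dual noise is within $C\sqrt t\,e^{-s/2}$ of the corresponding continuous Gaussian reduced modulo $\Gamma_0^*$. Averaging over a Poisson $t$ of mean $\kappa s$, for which $\mathbb P(t=0)=e^{-\kappa s}$, gives the coupling used in step (4) of Theorem 2.
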